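# Sharp lower bounds for the errors of Moore–Penrose minimum distance rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two normal groups with common covariance matrix $\Sigma$, where the degrees of freedom $n$ are fewer than the dimension $p$. Srivastava's classification rule measures distance with the Moore–Penrose inverse of the sample covariance matrix, and so discards its null space. We compare it with the rule that uses only the discarded part. Suppose that the sample sizes are asymptotically equal and that an effective dimension of $\Sigma$ grows faster than $\sqrt n$. If the error of Srivastava's rule tends to $\Phi(-l)$ with $l\ge 1/2$, then the limiting error of the null-space rule is at most $\Phi(-l/\sqrt2)$. Neither $\sqrt2$ nor $1/2$ can be improved. Under Srivastava's condition on four spectral moments, and for $n=o(p^{3/4})$, we also treat his rule with any number of small eigenvalues deleted. It can beat the Euclidean distance rule in the limit only if its own error is at least $\Phi(-1)\approx0.159$. This level and the exponent $3/4$ are best possible.

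*AMS subject classification:* primary 62H30; secondary 62H10, 60B20

*Keywords:* Misclassification error; Moore–Penrose inverse; Null space; Principal components; Singular Wishart

## 1. Introduction

An observation $\boldsymbol x_0$ is to be assigned to one of the groups $\Pi_i:N_p(\boldsymbol\mu_i,\Sigma)$, $i=1,2$, where $\Sigma>0$. Independent samples of sizes $N_1,N_2$ give the means $\bar{\boldsymbol x}_i$ and the pooled covariance matrix $S$ on $n=N_1+N_2-2<p$ degrees of freedom. The minimum distance rule with matrix $\Psi=\Psi(S)$ chooses $\Pi_1$ when

$$(1+N_1^{-1})^{-1}(\boldsymbol x_0-\bar{\boldsymbol x}_1)'\Psi(\boldsymbol x_0-\bar{\boldsymbol x}_1)<(1+N_2^{-1})^{-1}(\boldsymbol x_0-\bar{\boldsymbol x}_2)'\Psi(\boldsymbol x_0-\bar{\boldsymbol x}_2).\tag{1.1}$$

Saranadasa [12] studied the Euclidean rule, $\Psi=I$. To make use of $S$, Srivastava [14] proposed the Moore–Penrose inverse $\Psi=S^+$. He also proposed its truncation $S_r^+$, in which only the $r$ largest eigenvalues of $S$ are kept and inverted. The opposite choice is the null-space rule, $\Psi=Q=I-SS^+$. It is known as zero-variance discrimination or maximal data piling; see Krzanowski et al. [9] and Ahn and Marron [1].

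The matrix $S^+$ is known to perform badly in particular models; see Raudys and Duin [10], Bickel and Levina [2] and Hoyle [8]. For $p$ proportional to $n$ and bounded spectra, Bodnar and Parolya [3] approximate its weighted trace moments, and Dobriban and Wager [6] give the errors of ridge rules. Chang et al. [4] recently contrasted $S^+$ with $Q$ for minimum variance portfolios in a factor model, in favour of $Q$. Nevertheless, $S^+$ is sometimes better than $Q$ or $I$. This article determines how large its advantage can be when the population is chosen in its favour. We know of no earlier sharp bound of this kind.

All parameters may depend on $n$, and throughout

$$n\to\infty,\qquad n(N_1^{-1}+N_2^{-1})\to\gamma<\infty.\tag{1.2}$$

Equal sample sizes give $\gamma=4$. Let $e_1$ be the probability of misclassifying an observation from $\Pi_1$; the other error is treated by interchanging the groups. We say that a rule has *index* $l\in[-\infty,\infty]$ if $e_1\to\Phi(-l)$. Indices always exist along a subsequence.

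Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. Define $\kappa>0$, the weights $w_j$ and the effective dimension $m$ by

$$w_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad \sum_jw_j=n,\qquad m=\sum_jw_j(1-w_j).\tag{1.3}$$

In Section 2 we assume only that

$$m/\sqrt n\to\infty.\tag{1.4}$$

We show that if $S^+$ has index $l>0$, then the index $l_0$ of $Q$ satisfies

$$l_0^2\ge\min\{l^2/2,\;2l^3/\sqrt\gamma\}.$$

The first term is the exact boundary for every $l\ge\sqrt\gamma/4$, and the second has the right order as $l\to0$. No bound is placed on the condition number, on $p/n$, or on the means.

In Section 3 we use the moment condition of [14], in the form

$$0<\liminf p^{-1}\operatorname{tr}\Sigma^k\le\limsup p^{-1}\operatorname{tr}\Sigma^k<\infty,\qquad k=1,\dots,4.\tag{1.5}$$

We compare $S_r^+$, for any $r=r(S)$, with the Euclidean rule. The answer changes at $n=p^{1/2}$ and again at $n=p^{3/4}$.

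The random matrix approximations needed in Section 2 are of a familiar type; compare [3] and the dimension-free theory of Cheng and Montanari [5]. Our extremal examples have unbounded spectra, so the required version is proved in the Appendix by the usual method of deleting rows.

## 2. Comparison with the null-space rule

### 2.1. Evaluation of the misclassification errors

We work in coordinates in which $\Sigma=\Lambda=\operatorname{diag}(\lambda_j)$, and put $\xi=\Lambda^{-1/2}(\boldsymbol\mu_1-\boldsymbol\mu_2)$. Then $nS=\Lambda^{1/2}ZZ'\Lambda^{1/2}$, where $Z$ is a $p\times n$ standard normal matrix.

The first step is taken from [14, Section 3]. Let $v_i=(1+N_i^{-1})^{-1/2}(\boldsymbol x_0-\bar{\boldsymbol x}_i)$ and

$$d=(1+N_2^{-1})^{1/2}\Lambda^{-1/2}(v_2-v_1),\qquad \tilde d=(1+N_2^{-1})^{1/2}\Lambda^{-1/2}(v_2+v_1).$$

When $\boldsymbol x_0\in\Pi_1$, the quantities $d$, $\tilde d$, $Z$ are independent, with $d\sim N_p(\xi,cI)$ and $\tilde d\sim N_p(\xi,\tilde cI)$. Here $\gamma_n=nc\to\gamma$ and $\tilde c\to4$. Let $X$ be a positive multiple of $\Lambda^{1/2}\Psi\Lambda^{1/2}$. An error occurs when $\tilde d'Xd\le0$, so

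$$e_1=E\,\Phi(-R/\sqrt{\tilde c}),\qquad R=\xi'Xd/|Xd|.\tag{2.1}$$

For $Q$ and $S^+$ we take $X$ to be, respectively,

$$K=\kappa^{-1}\Lambda^{1/2}Q\Lambda^{1/2},\qquad F=(m/n)\Lambda^{1/2}S^+\Lambda^{1/2},$$

and write $R_0$, $R_+$ for the ratios in (2.1). Assume (1.4). Let $W=\operatorname{diag}(w_j)$, $\varepsilon=m^{-1/2}$, $h=n/m$ and

$$g=h-1=\frac1m\sum w_j^2,\qquad a=\frac1m\sum w_j^2(1-w_j),\qquad b=\frac1m\sum w_j^2(1-w_j)^2,\tag{2.2}$$

$$q(w)=(w-a)^2+a^2+b.$$

We have $a^2+b\le a\le\min(1,g)$, so $q\le2$ on $[0,1]$. Further, put

$$M_k=\sum\xi_j^2w_j^k,\qquad \sigma^2=E|Wd|^2=M_2+\gamma_ng/h,\qquad \Omega=h\sum q(w_j)w_j^2d_j^2,$$

$$\beta_n=\frac{M_2}{\sigma^2},\qquad x_n=\frac{M_1^2}{h\sigma^2},\qquad y_n=\frac{M_2^2}{E\Omega}.\tag{2.3}$$

Passing to subsequences, we assume that the nonrandom quantities in use converge in $[0,\infty]$. The limits of those in (2.3) are $\beta,x,y$.

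Let $\vartheta=h/(2h-1)\in(1/2,1)$. The Cauchy–Schwarz inequality gives $b\ge a^2/g$, that is, $2a^2+b\ge a^2/(1-\vartheta)$. Completing the square in $a$, we find

$$q(w)\ge\vartheta w^2,\qquad \frac1m\sum w_j^2q(w_j)=g-2ha+h(2a^2+b)\ge\frac{g^2}{2h-1}.$$

Therefore

$$\Omega\ge|W^2d|^2,\qquad E\Omega\ge h\vartheta M_4+\frac{\gamma_ng^2}{2h-1}.\tag{2.4}$$

We next show that $S^+$ has index zero unless

$$\sqrt n\,w_1/m=o(\sigma).\tag{2.5}$$

Suppose instead that $\sigma=O(\sqrt n\,w_1/m)$. Then $\sigma\to0$, so $g\to0$, $m\sim n$ and $\sigma=O(\varepsilon w_1)$. Lemma A.2(c), applied conditionally on $d$, gives

$$\xi'Fd=O_P(\varepsilon^2w_1^2),\qquad (Fd)_1=w_1^2\{d_1+O_P(\varepsilon^2)\}.$$

Since $1/|d_1|=O_P(1/\varepsilon)$, it follows that $R_+=O_P(\varepsilon)$.

Now assume (2.5). Then $\operatorname{Var}|Wd|^2\le4cw_1^2\sigma^2=o(\sigma^4)$, so $|Wd|/\sigma\to1$ in probability. By Lemma A.2(a),(b),

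$$R_0=(1+o_P(1))\big\{\sqrt{x_n}+O_P(\sqrt c+\varepsilon\sqrt{M_2/h})\big\}.$$

If $M_2\ge1$, then $x_n\ge M_2/\{h(1+\gamma_n)\}$. The remainder is thus $o_P(1+\sqrt{x_n})$ in all cases, and

$$l_0=\sqrt x/2.\tag{2.6}$$

Lemma A.2(c),(d) gives

$$\xi'Fd=M_2+o_P(\sigma^2),\qquad |Fd|^2=\Omega+o_P(\Omega+\sigma^4+g^2/h).\tag{2.7}$$

Here we used (2.4) and the relations $\varepsilon g=o(g/\sqrt h)$, $\varepsilon w_1\sqrt g=o(\sigma^2)$ and $\varepsilon w_1=o(\sigma)$. These follow from (1.4), (2.5) and $\varepsilon\sqrt h=\sqrt n/m$.

Finally, suppose in addition that

$$m^{-1}\max_jw_j^2q(w_j)=o(\sigma^4).\tag{2.8}$$

Since $\operatorname{Var}\Omega\le4\gamma_nm^{-1}\max_j\{w_j^2q(w_j)\}E\Omega$, we have $\Omega=E\Omega+o_P(E\Omega+\sigma^4)$. By (2.4), $\sigma^4+g^2/h=O(M_2^2+E\Omega)$. Hence (2.7) shows that the index of $S^+$ is

$$l=\sqrt y/2.\tag{2.9}$$

Both (2.5) and (2.8) hold when $\sigma$ is bounded away from zero, and in particular when $g$ is.

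### 2.2. The lower bound

Let $l>0$, so that (2.5) holds. We may suppose that $x<\infty$, since otherwise $l_0=\infty$.

*Case 1: $g$ is bounded away from zero.* Hölder's inequality gives $M_2^3\le M_1^2M_4$. Together with (2.4) and $\gamma_ng=h(1-\beta_n)\sigma^2$, this yields

$$\frac1{y_n}\ge\frac{\vartheta\beta_n}{x_n}+\frac{(1-\vartheta)\gamma_ng}{M_2^2}=\frac{\vartheta\beta_n}{x_n}+\frac{h\vartheta(1-\beta_n)^2}{\gamma_n\beta_n^2}.\tag{2.10}$$

If $\beta_n\ge1/2$, we use $M_2\le M_1$ in the middle expression and obtain

$$\frac1{y_n}\ge\frac{\vartheta\beta_n+(1-\vartheta)(1-\beta_n)}{x_n}\ge\frac1{2x_n}.$$

If $\beta_n<1/2$, we apply $(u+v)^3\ge27u^2v/4$ to the last expression. The minimum of $h\vartheta^3=h^4/(2h-1)^3$ is $16/27$, attained at $h=2$. Therefore

$$\frac1{y_n^3}\ge\frac{27\,h\vartheta^3}{16\,\gamma_nx_n^2}\ge\frac1{\gamma_nx_n^2}.$$

By (2.9),

$$4l^2\le\max\{2x,(\gamma x^2)^{1/3}\}.\tag{2.11}$$

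*Case 2: $g\to0$.* Now $\Omega$ need not concentrate, so we truncate it. For fixed $L>0$ let

$$\tilde w_j=\min(w_j,L\sigma),\qquad I_L=\sigma^{-4}\sum(\xi_j^2+c)w_j^2\tilde w_j^2.$$

We have $b\le a\le g=O(\sigma^2)$ and $a/\sigma=O(\sqrt g)\to0$. Thus $q(w_j)\ge\tilde w_j^2+b-o(\sigma^2)$, uniformly in $j$. The variance of $\sum w_j^2d_j^2(\tilde w_j^2+b)$ is $O(cw_1^2\sigma^6)=o(\sigma^8)$. Hence (2.7) gives

$$\xi'Fd/\sigma^2=\beta+o_P(1),\qquad |Fd|^2/\sigma^4\ge I_L+b/\sigma^2-o_P(1).\tag{2.12}$$

In particular, $\limsup I_L\le1/(4l^2)$ for every $L$.

If $\beta<1$, then $g/\sigma^2\to(1-\beta)/\gamma$ and $\sigma\to0$. For large $n$,

$$b\ge\frac{(1-L\sigma)^2}{m}\sum_{w_j\le L\sigma}w_j^2\ge(1-L\sigma)^2\Big(g-\frac{\sigma^2I_L}{cmL^2}\Big).$$

As $L$ is arbitrary, $\liminf b/\sigma^2\ge(1-\beta)/\gamma$. This also holds trivially if $\beta=1$.

By Hölder's inequality,

$$M_2^3\le\Big(\sum\xi_j^2w_j^2/\tilde w_j\Big)^2\sum\xi_j^2w_j^2\tilde w_j^2\le(M_1+\sigma/L)^2\sigma^4I_L,$$

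so $\liminf I_L\ge\beta^3/(\sqrt x+1/L)^2$. Insert these two bounds in (2.12) and let $L\to\infty$. Since $l>0$, we get $\beta>0$, $x>0$ and

$$\frac1{4l^2}\ge\frac\beta x+\frac{1-\beta}{\gamma\beta^2}.\tag{2.13}$$

This implies (2.11), immediately if $\beta\ge1/2$, and by $(u+v)^3\ge27u^2v/4$ otherwise. The right side of (2.13) is at least $\beta/x+(1-\beta)/\gamma$, so also $4l^2\le\max(x,\gamma)$. In view of (2.6), we have proved the following.

**Theorem 2.1.** *Assume (1.2) and (1.4). If $S^+$ has index $l\in(0,\infty]$ and $Q$ has index $l_0$, then $l_0>0$ and*

$$l_0^2\ge\min\{l^2/2,\;2l^3/\sqrt\gamma\}.\tag{2.14}$$

*If moreover $m/n\to1$, then $l\le\max(l_0,\sqrt\gamma/2)$.*

In particular, under (1.4) the null-space rule has vanishing error whenever the Moore–Penrose rule does.

**Remark 2.1.** From (1.3) and the Cauchy–Schwarz inequality,

$$n^{-1}\operatorname{tr}\Sigma-\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma\le\kappa\le n^{-1}\operatorname{tr}\Sigma.$$

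Under (1.5) and $n=o(p)$, it follows that $\kappa\sim n^{-1}\operatorname{tr}\Sigma$ and $\sum w_j^2=O(n^2/p)$. Thus $m/n\to1$ throughout the setting of [14]. In general, $m\ge n(1-w_1)\ge(\lambda_p/\lambda_1)\,n(p-n)/p$. So (1.4) also holds when the condition number is bounded and $(p-n)/\sqrt n\to\infty$.

### 2.3. Two examples

*Example 1.* Fix $H>1$, $D>0$ and $t\ge0$. Take $p=n^2$ and $\lambda_1=n$. Let the next $\lfloor n(2H-1)^2/\{4H(H-1)\}\rfloor$ eigenvalues equal $2(H-1)$, and let the rest equal $1/(2Hn)$. Put $\xi_1^2=D$, $\xi_p^2=2Hnt$, and $\xi_j=0$ otherwise. Then

$$\kappa\to1,\qquad h\to H,\qquad a\to\frac{H-1}{2H-1},\qquad b\to\frac{H-1}{(2H-1)^2}.$$

Also $M_1\to D+t$, and $M_k\to D$ for $k\ge2$. Formulas (2.6) and (2.9) apply, with

$$x=\frac{(D+t)^2}{HD+\gamma(H-1)},\qquad y=\frac{(2H-1)D^2}{H^2D+\gamma(H-1)^2}.\tag{2.15}$$

Take $t=0$, and let $H\to\infty$ with $D$ chosen to keep $y$ fixed. Then $x\to y/2$. Increasing $t$ raises $x$ to any larger value without changing $y$. By a diagonal sequence, every pair $0<y\le2x<\infty$ therefore occurs under (1.4).

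For $H=2$ and $t=0$, we have $y>2x$ exactly when $D<\gamma/2$. These values of $D$ give every $y\in(0,\gamma/4)$.

*Example 2.* Let $n=o(p)$ and $\Sigma=\operatorname{diag}(t\sqrt{p/n},1,\dots,1)$, with $t>1$ fixed. Put $\xi_1^2=D$ and $\xi_j=0$ otherwise. Then

$$w_1\sim t\sqrt{n/p},\qquad a\sim b\sim g\sim n/p,\qquad \sigma^2\sim(Dt^2+\gamma)n/p.$$

Conditions (2.5) and (2.8) hold, and

$$x=\frac{D^2t^2}{Dt^2+\gamma},\qquad y=\frac{D^2t^4}{Dt^4+Dt^2+\gamma}.\tag{2.16}$$

With $D=t^{-4}$ and $t\to\infty$, we get $y\asymp t^{-4}$ and $x\asymp t^{-6}$. The two examples establish the next theorem.

**Theorem 2.2.** *For each $\gamma$, the following hold among sequences satisfying (1.2) and (1.4).*

(a) *Every pair with $0<l\le\sqrt2\,l_0<\infty$ occurs. Thus, for finite $l\ge\sqrt\gamma/4$, the possible finite values of $l_0$ are exactly those with $l_0\ge l/\sqrt2$.*

(b) *Every $l\in(0,\sqrt\gamma/4)$ occurs together with some $l_0<l/\sqrt2$.*

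(c) *There are attainable pairs with $l\downarrow0$ and $l_0^2=O(l^3)$.*

**Remark 2.2.** Some condition on $m$ is necessary. Let $\Sigma=I$, $p=n+1$ and $|\xi|^2=Dn$, so that $m<1$. The null vector of $S$ is uniform, and hence $R_0\to\sqrt D\chi_1$ in distribution.

By Reed et al. [11], $(d'S^+d)^2/|S^+d|^2$ is distributed as $|SS^+d|^2$ times an independent $\mathrm{Beta}(3/2,(n-1)/2)$ variable. Given $d$, the direction of $S^+d$ is rotationally symmetric about $d$, with cosine $O_P(n^{-1/2})$. Since $|d-\xi|=O_P(1)$, it follows that $R_+\to\sqrt D\chi_3$ in distribution. As $D\to\infty$, the two limiting errors have orders $D^{-1/2}$ and $D^{-3/2}$, so $l^2/l_0^2\to3$. We do not know whether $m\to\infty$ could replace (1.4).

## 3. Comparison with the Euclidean rule when eigenvalues are deleted

In this section we assume (1.5) and, until the examples at the end, $n=o(p^{3/4})$. Let $r=r(S)\in\{1,\dots,n\}$ be arbitrary. This includes selection by the cumulative proportion of variance, as in [14, Section 2.2]. Let $l$ and $l_E$ be the indices of $S_r^+$ and $I$.

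Let $T=\operatorname{diag}(t_j)$ be the positive multiple of $\Lambda$ for which $E|Td|^2=1$. We now write

$$\beta_n=|T\xi|^2,\qquad x_n=(\xi'T\xi)^2,\qquad \alpha_n=n^{-1}\operatorname{tr}T^2=(1-\beta_n)/\gamma_n,$$

with limits $\beta,x,\alpha$ along a subsequence. By (1.5),

$$\operatorname{tr}T^4=o(n\alpha_n^2),\qquad t_1^2=O(\alpha_nn/\sqrt p).\tag{3.1}$$

Hence $\operatorname{Var}|Td|^2\le4ct_1^2\to0$. Also $\xi'Td=\sqrt{x_n}+O_P(\sqrt c)$, so (2.1) gives $l_E=\sqrt x/2$. We may suppose that $x<\infty$ and $\xi\ne0$.

### 3.1. A bound for the variance

Put $U=Z/\sqrt n$ and $A=U'TU-n^{-1}(\operatorname{tr}T)I$. Let $P$ be the projection on the $r$ leading eigenvectors of $A$, and let $\theta_n$ be its $r$th largest eigenvalue. These are also the leading eigenvectors of $G=Z'\Lambda Z$. By (A.1),

$$\|G-(\operatorname{tr}\Sigma)I\|=O_P(\sqrt{np}+np^{1/4})=o_P(p).$$

In (2.1) we can therefore take $X=TU\Theta U'T$, where $\Theta=(\operatorname{tr}\Sigma)^2G^{-2}P=P+o_P(1)$.

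Fix $L>0$ and define

$$v=\min(T,L)\xi,\qquad f_1=U'T\xi,\qquad f_2=U'Tv,\qquad f=\Theta U'Td.$$

Then $Pf=f$, $|v|^2\le\beta_n$, $|f_1|^2=\beta+o_P(1)$ and $R=f_1'f/|TUf|$. Given $Z$, the variance of $f_i'PU'T(d-\xi)$ is at most $c|f_i|^2\|U'T^2U\|$. This is $O_P(c(\alpha_n+t_1^2))=o_P(1)$, and so

$$f_i'f=f_i'Pf_1+o_P(1),\qquad i=1,2.\tag{3.2}$$

The matrix $B=T(I-vv'/|v|^2)T$ has $\operatorname{tr}B\sim n\alpha_n$ and $\operatorname{tr}B^2=o(n\alpha_n^2)$. Cap its eigenvalues at $\eta_n\alpha_n$, where $\eta_n\to0$ so slowly that the trace changes by $o(n\alpha_n)$. Applying (A.1) to the capped matrix gives $U'BU\ge(1-o_P(1))\alpha_nI$. Resolving $TUf$ along $v$ and its orthogonal complement, we obtain

$$|TUf|^2\ge(f_2'f)^2/\beta_n+(1-o_P(1))\alpha_n|f|^2.\tag{3.3}$$

In particular,

$$|R|\le(1+o_P(1))\,|Pf_1|/\sqrt{\alpha_n}.\tag{3.4}$$

If $\beta=0$, then $\alpha=1/\gamma$, and (3.4) gives $l=0$. This always happens when $n=o(p^{1/2})$, because then $\beta_n\le t_1\sqrt{x_n}\to0$. From now on let $\beta>0$.

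### 3.2. The effect of the cut-off

Consider the following measures:

- $\rho_n$ puts mass $\xi_j^2t_j^2$ at $t_j$, for each $j$;
- $\pi_n$ is the empirical spectral distribution of $A$;
- $\nu_n(\cdot)=(f_1,f_2)'\,1_{(\cdot)}(A)\,(f_1,f_2)$ is a $2\times2$ matrix-valued measure.

Along a subsequence, $\rho_n\to\rho$ weakly on $[0,\infty]$. The limit has mass $\beta$ and satisfies $\int t^{-1}d\rho\le\sqrt x$. The measures $\pi_n$ are tight, because $E\int s^2d\pi_n=\alpha_n(n+1)/n$. Applying (A.1) to $\min(T,1)$, whose trace is at least $\operatorname{tr}T-n\alpha_n$, gives $A\ge-O_P(1)I$.

By a further subsequence and Skorokhod's representation, we may assume that, almost surely,

$$\big(\pi_n,\ \nu_n,\ \theta_n,\ \nu_n[\theta_n,\infty],\ R\big)\to(\pi,\nu,\theta,\Xi,R_\infty).$$

Here $\nu$ is a measure on $(-\infty,\infty]$, and $\theta$ and $R_\infty$ may be infinite. We now identify $\nu$ and $\Xi$.

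Fix $z$ with $\operatorname{Im}z>0$, and let $s_n=\int(s-z)^{-1}d\pi_n$, with limit $s(z)$. Let $J$ contain one or two indices, and put $A_0=A-U_J'T_JU_J$. Then

$$U_J(A-z)^{-1}U_J'=\big[T_J+\{U_J(A_0-z)^{-1}U_J'\}^{-1}\big]^{-1}.$$

By (A.1) and interlacing, the matrix in braces is $s_nI+O_P(n^{-1/2})$. The left side has norm at most $\|U_J\|^2/\operatorname{Im}z$, while $(T_J+s_n^{-1}I)^{-1}$ has norm at most $1/\operatorname{Im}z$. As $1/s_n=O_P(1)$, their difference tends to zero in $L^2$, uniformly in $J$.

Changing the signs of rows of $U$ leaves $A$ fixed. The entries of $U(A-z)^{-1}U'$ above the diagonal are therefore orthogonal in $L^2$. With $e(t)=(1,\min(t,L))'$, we conclude that

$$\int\frac{d\nu_n(s)}{s-z}=\int\frac{e(t)e(t)'}{t+1/s_n}\,d\rho_n(t)+o_P(1).$$

For finite $t$, the function $1/(t+1/s(z))$ is the Stieltjes transform of a probability measure $\pi^t$, the rank-one perturbation of $\pi$ [13]. Let $\pi^\infty$ be the unit mass at $+\infty$. Comparing transforms and total masses gives

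$$\nu=\int e(t)e(t)'\,\pi^t\,d\rho(t).\tag{3.5}$$

We need two standard properties of this family. First, $\pi^t$ increases stochastically with $t$. Indeed, for finitely supported $\pi$ and smooth bounded increasing $\varphi$,

$$\frac d{dt}\int\varphi\,d\pi^t=\iint\frac{\varphi(s)-\varphi(s')}{s-s'}\,d\pi^t(s)\,d\pi^t(s')\ge0,$$

and the general case follows by weak approximation. Second, $\pi^t$ has an atom at $\theta$ for at most one $t$. For finite $\theta$, an atom forces $1/s(\theta+i0)=-t$. For $\theta=\infty$, it forces $t=\infty$.

Thus $\nu(\{\theta\})$ has rank at most one. Weak convergence gives $\nu(\theta,\infty]\le\Xi\le\nu[\theta,\infty]$ in the matrix order, so $\Xi$ is a convex combination of these two matrices. By (3.5),

$$\Xi=\int e(t)e(t)'\,\omega(t)\,d\rho(t)$$

for a nondecreasing function $\omega$ with values in $[0,1]$. Chebyshev's inequality for two increasing functions, followed by Jensen's inequality, yields

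$$\Xi_{21}\ge\Xi_{11}\,\beta^{-1}\!\int\min(t,L)\,d\rho\ge\frac{\beta\,\Xi_{11}}{\sqrt x+1/L}.\tag{3.6}$$

On the event $\Xi_{11}>0$, we combine (3.2), (3.3), (3.6) and $|f|^2\ge(f_1'f)^2/|f_1|^2$. The result is

$$\frac1{R_\infty^2}\ge\frac{\beta}{(\sqrt x+1/L)^2}+\frac{1-\beta}{\gamma\beta}\ge\frac1{\max\{(\sqrt x+1/L)^2,\gamma\}}.\tag{3.7}$$

On the event $\Xi_{11}=0$ we have $|Pf_1|\to0$, and we claim that $R_\infty=0$. For $\alpha>0$ this follows from (3.4).

For $\alpha=0$, the measure $\pi^t$ is the unit mass at $t$. Since $\rho(\{0\})=0$, the event $\Xi_{11}=0$ then forces $\theta>0$. For $\eta>0$ we have $T\le\min(T,\eta)+T^2/\eta$. By (A.1),

$$\theta_n|f|^2\le f'Af\le Y_n|f|^2+|TUf|^2/\eta,$$

where $Y_n\ge0$ and $EY_n=O(\sqrt{\alpha_n}+\eta)$. If $Y_n\le\sqrt\eta$ and $\theta_n\ge2\sqrt\eta$, it follows that $|R|\le\eta^{-3/4}|Pf_1|$. Hence

$$\Pr(\Xi_{11}=0,\ R_\infty\ne0)\le O(\sqrt\eta)+\Pr(0<\theta\le2\sqrt\eta).$$

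Letting $\eta\to0$ proves the claim. Since $L$ is arbitrary, (2.1) and (3.7) give $l\le\max(l_E,\sqrt\gamma/2)$.

### 3.3. Sharpness

Example 2 satisfies (1.5) when $p=O(n^2)$. In that example $4l_E^2$ equals the value of $x$ in (2.16), and $y>x$ exactly when $D<\gamma(1-t^{-2})$. Fix $y\in(0,\gamma)$ and solve (2.16) for $D$. Then $D\to y$ as $t\to\infty$, so $y>x$ for large $t$.

Next let $n=o(p)$ and $\tau=n/p^{3/4}\to\infty$. Take

$$\Sigma=\operatorname{diag}(p^{1/4},\,p/n,\,1,\dots,1),\qquad \xi=(\tau^{-1/2},\,\tau^{1/8},\,0,\dots,0)'.$$

Condition (1.5) holds, $w_2\to1/2$ and $M_2\to\infty$. Since $E\Omega\le2h\sigma^2$, formula (2.9) shows that $S^+$ has index $\infty$. For the Euclidean rule, take $X=(n/p)\Lambda$. Then $\xi'Xd=O_P(\tau^{1/4})$, whereas $|Xd|\ge\tau|d_1|=\tau^{1/2}(1+o_P(1))$. Hence $l_E=0$. Collecting the results of this section gives the following theorem.

**Theorem 3.1.** *Assume (1.2) and (1.5). Let $S_r^+$, with any $r=r(S)$, have index $l$, and let the Euclidean rule have index $l_E$.*

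(a) *If $n=o(p^{1/2})$, then $l=0$ or $l_E=\infty$.*

(b) *If $n=o(p^{3/4})$, then*

$$\lim e_1(S_r^+)\ge\min\{\lim e_1(I),\ \Phi(-\sqrt\gamma/2)\}.$$

*If also $p=O(n^2)$, then for every $l\in(0,\sqrt\gamma/2)$ there are populations for which $S^+$ has index $l$ and $l_E<l$.*

(c) *If $n=o(p)$ and $n/p^{3/4}\to\infty$, there are populations for which $e_1(S^+)\to0$ and $e_1(I)\to1/2$.*

## Appendix

We write $Y=O_*(u)$ if, for each fixed $k$, $(E\|Y\|^k)^{1/k}\le C_ku$ once $m$ is large enough. Here $C_k$ depends only on $k$. Such bounds may be summed over any number of terms and multiplied a fixed number of times.

Let $\Gamma$ be an $N\times\ell$ standard normal matrix, and let $B$ be a fixed matrix with Frobenius norm $\|B\|_F$. The Hanson–Wright inequality and a net argument [15, Theorem 6.2.1 and Section 4.4] give, in all dimensions,

$$\Gamma'B\Gamma=(\operatorname{tr}B)I+O_*(\sqrt\ell\,\|B\|_F+\ell\|B\|).\tag{A.1}$$

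For $N-\ell\ge4$ and $t\ge1$, [7, Proposition 10.4] gives

$$\Pr\{\|\Gamma^+\|\ge te\sqrt N/(N-\ell+1)\}\le t^{-(N-\ell+1)}.$$

Hence, if $N\ge2\ell$ and $\ell=\lfloor m/4\rfloor$,

$$(\Gamma'\Gamma)^{-1}=O_*(1/N).\tag{A.2}$$

Rescaling $\Sigma$ changes neither $K$ nor $F$, so we take $\kappa=1$. The rows of $Z$ are $z_j'$, and $G=Z'\Lambda Z$.

**Lemma A.1.** *Let $z\sim N_n(0,I)$ be independent of $Z$. Then*

(a) *$G^{-1}=O_*(1/m)$ and $\operatorname{tr}G^{-1}=O_*(1)$;*

(b) *$1/(z'G^{-1}z)=O_*(1)$.*

**Proof.** Put $\ell=\lfloor m/4\rfloor$ and $s=\lceil2m\rceil$. By (1.3), $\sum_{j>n}w_j=\sum_{j\le n}(1-w_j)\ge m/2$. Using also $w_j(1-w_j)=\lambda_j/(1+\lambda_j)^2$, we get

$$\sum_{j>n+\ell}\lambda_j\ge\ell,\qquad \sum_{j\le n-\ell}\lambda_j^{-1}\ge\ell,\qquad \sum_j\min(\lambda_j,\lambda_j^{-1})\le4m.\tag{A.3}$$

The number of $\lambda_j\ge1$ differs from $n$ by at most $\sum\min(w_j,1-w_j)\le s$.

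(a) Let $I_0=\{j:j\le n-s\}$, which may be empty. Cut the remaining indices into consecutive blocks $I_1,I_2,\dots$ of length $n+\ell-|I_0|=O(m)$, omitting an incomplete last block. Let $\alpha_i$ be the smallest $\lambda_j$ in $I_i$. It bounds all later eigenvalues, so $\alpha=\sum\alpha_i$ is bounded below by (A.3).

Let $Y$ be a fixed $n\times\ell$ matrix with orthonormal columns, and let $Z_i$ consist of the $n+\ell$ rows indexed by $I_0\cup I_i$. Put $X_i=Z_i(Z_i'Z_i)^{-1}Y$, extended by zero rows, and $X=\sum(\alpha_i/\alpha)X_i$. Since $Z'X=Y$, the Gauss–Markov theorem gives $Y'G^{-1}Y\le X'\Lambda^{-1}X$.

The matrix $(X_i'X_i)^{-1}$ is Wishart $W_\ell(I,2\ell)$. On its nonzero rows, $X_i(X_i'X_i)^{-1/2}$ has the law of $\Gamma(\Gamma'\Gamma)^{-1/2}$ with $N=n+\ell$. So (A.1) and (A.2) give, for diagonal $B\ge0$ on those rows,

$$X_i'BX_i=O_*\{(\operatorname{tr}B+\ell\|B\|)/(n\ell)\}.$$

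By (A.3) and convexity, the rows in $I_0$ contribute $O_*(1/n)$ to $X'\Lambda^{-1}X$. The other rows contribute $\sum(\alpha_i/\alpha)^2O_*(1/(n\alpha_i))=O_*(1/n)$. Every principal block of $G^{-1}$ of order at most $\ell$ is thus $O_*(1/n)$. The norm of a nonnegative definite matrix is at most the sum of the norms of its diagonal blocks, and (a) follows.

(b) Let $p_0=\min(p,n+s)$. Cut $\{1,\dots,p_0\}$, starting from the right, into blocks $I_i$ of length $p_0-n+\ell$, omitting an incomplete block. Now let $\alpha_i$ be the smallest $1/\lambda_j$ in $I_i$. Again $\alpha=\sum\alpha_i$ is bounded below by (A.3).

Let $v_i$ be the shortest vector that satisfies $z'v_i=1$ and is orthogonal to the $n-\ell$ vectors $z_j$ with $j\le p_0$, $j\notin I_i$. It is independent of the other rows, and $|v_i|^{-2}\sim\chi^2_\ell$. For $v=\sum(\alpha_i/\alpha)v_i$ we have $z'v=1$, so

$$\frac1{z'G^{-1}z}\le v'Gv\le\sum_i\frac{\alpha_i}{\alpha^2}O_*(1)+\sum_{j>p_0}\lambda_jO_*(1/\ell)=O_*(1).\qquad\square$$

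**Lemma A.2.** *Use the notation of Section 2.1, and put $\eta=\varepsilon(g+w_1\sqrt g)$. As $m\to\infty$, uniformly in $\Sigma$ and in nonrandom vectors $u,v$,*

(a) $u'Kv=u'Wv+O_P(\varepsilon|Wu||Wv|)$;

(b) $|Ku|^2=h|Wu|^2\{1+O_P(\varepsilon)\}$;

(c) $u'Fv=u'W^2v+O_P(\varepsilon|Wu||Wv|)$;

(d) $|Fu|^2=h\sum q(w_j)w_j^2u_j^2+O_P(\eta|Wu|^2+\varepsilon w_1|Wu||W^2u|)$.

**Proof.** Put $\zeta=Z/\sqrt m$, $C=mG^{-1}$, $B=\Lambda\zeta C$ and $D=B'B$. Then $F=BB'$ and $K=\Lambda-\Lambda\zeta C\zeta'\Lambda$. Let $J$ contain one or two indices. A subscript $0$ denotes a matrix formed after deleting the rows in $J$, with $m$ unchanged.

The reduced spectrum has its own value of $\kappa$, which lies in $[1/2,1]$ because $\sum\lambda_j/(\lambda_j+1/2)\ge n+m/2$. Its weights, their complements and its effective dimension are therefore within constant factors of the original ones. In particular, Lemma A.1 applies to $G_0$.

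Woodbury's identity gives

$$K_{JJ}=(\Lambda_J^{-1}+\zeta_JC_0\zeta_J')^{-1},\qquad C=C_0-C_0\zeta_J'K_{JJ}\zeta_JC_0,$$

$$B_J=K_{JJ}\zeta_JC_0,\qquad B_{J^c}=B_0(I-\zeta_J'B_J),\qquad K_{J^cJ}=-B_0\zeta_J'K_{JJ}.\tag{A.4}$$

Let $\tau_k=m^{-1}\operatorname{tr}C^k=O_*(1)$ for $1\le k\le4$. Interlacing gives $\operatorname{tr}C_0^k=\operatorname{tr}C^k+O_*(1)$. By (A.1),

$$\zeta_JC_0^k\zeta_J'=\tau_kI+O_*(\varepsilon).\tag{A.5}$$

For $J=\{j\}$, write

$$\theta_j=\zeta_JC_0\zeta_J',\qquad \rho_j=(1-w_j+w_j\theta_j)^{-1},\qquad \nu_j=w_j(1-w_j)/m.$$

Both $\rho_j$ and $1/\rho_j$ are $O_*(1)$, and $\sum\nu_j=1$. The identity $\operatorname{tr}(CC^{-1})=n$ reads $\sum\lambda_j\theta_j/(1+\lambda_j\theta_j)=\sum w_j$, or equivalently $\sum\nu_j\rho_j(\theta_j-1)=0$. Since $(\sum\nu_j\rho_j)^{-1}\le\sum\nu_j/\rho_j$, (A.5) gives $\tau_1=1+O_*(\varepsilon)$.

Now $K_{jj}=w_j\rho_j$, so $K_{JJ}=O_*(1)$. Also $K_{JJ}^{-1}=W_J^{-1}+O_*(\varepsilon)$. Using the resolvent identity twice, we get

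$$K_{JJ}=W_J+W_JO_*(\varepsilon)W_J.\tag{A.6}$$

By (A.4)–(A.6), the row $B_j$ satisfies, with errors $O_*(\varepsilon w_j^2)$,

$$B_jB_j'\approx w_j^2\tau_2,\qquad B_jCB_j'\approx w_j^2(\tau_3-w_j\tau_2^2),\qquad B_jC^2B_j'\approx w_j^2(\tau_4-2w_j\tau_2\tau_3+w_j^2\tau_2^3).$$

Since $B'\Lambda^{-1}B=C$, we have $m\tau_{k+1}=\sum\lambda_j^{-1}B_jC^kB_j'$. Moreover $w_j^2/\lambda_j=m\nu_j$, $\sum\nu_jw_j=a$ and $\sum\nu_jw_j^2=a-b$. Taking $k=0,1,2$ in turn gives, with errors $O_*(\varepsilon)$,

$$\tau_2\approx1,\qquad \tau_3\approx1+a,\qquad \tau_4\approx1+2a+2a^2+b.$$

Let $s_k=m^{-1}\operatorname{tr}DC^k=m^{-1}\sum B_jC^kB_j'$. The same row formulas show that $s_k=O_*(g)$ and, with errors $O_*(\varepsilon g)$,

$$s_0\approx g,\qquad s_1\approx ha,\qquad s_2\approx h(2a^2+b).\tag{A.7}$$

From $F_{JJ}=K_{JJ}\zeta_JC_0^2\zeta_J'K_{JJ}$ we obtain

$$F_{JJ}=W_J\{I+O_*(\varepsilon)\}W_J.\tag{A.8}$$

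Summing the squares of the entries gives $\|D\|_F=\|F\|_F=O_*(m\eta)$. This bound, applied to the reduced spectrum, also gives $\|D_0\|_F=O_*(m\eta)$. For $k\le2$, the matrix $DC^k-D_0C_0^k$ has bounded rank, so its trace is $O_*(m\eta)$. By (A.1),

$$\zeta_JC_0^iD_0C_0^k\zeta_J'=s_{i+k}I+O_*(\eta),\qquad i,k\in\{0,1\}.$$

It follows from (A.4) that

$$(K^2)_{JJ}=K_{JJ}(I+\zeta_JD_0\zeta_J')K_{JJ}=W_J\{hI+O_*(\varepsilon h)\}W_J.\tag{A.9}$$

Similarly, $F_{J^cJ}=B_0\big[C_0\zeta_J'-\zeta_J'\{W_J+O_*(\varepsilon)\}\big]K_{JJ}$. Hence (A.7) gives

$$F_{JJ^c}F_{J^cJ}=W_J\{h(2a^2+b)I-2haW_J+gW_J^2+O_*(\eta)\}W_J.$$

Adding the square of (A.8), with $J=\{j,k\}$, yields

$$(F^2)_{jk}=hq(w_j)w_j^2\,1_{\{j=k\}}+w_jw_k\,O_*\{\eta+\varepsilon(w_j^2+w_k^2)\}.\tag{A.10}$$

Finally, changing the sign of row $j$ of $Z$ changes the signs of row $j$ and column $j$ of each of $K$, $K^2$, $F$ and $F^2$. The entries above the diagonal of each matrix are therefore orthogonal in $L^2$. In each bilinear form, we sum the diagonal errors by the triangle inequality and the remaining terms by orthogonality. Then (A.6), (A.9), (A.8) and (A.10) give (a), (b), (c) and (d), respectively. For (d) we use $|W^3u|\le w_1|W^2u|$ and $|W^2u|\le w_1|Wu|$. $\square$
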